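# Instance Optimality of Safe Feature Pruning for High-Order Interaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The LASSO over high-order interactions is solved by searching a tree of features and discarding subtrees with an anti-monotonicity bound. This bound can exceed the quantity it controls by a polynomial factor, so one may hope for a much better rule. We prove, without complexity assumptions, that efficient convex relaxations do not provide one. Take an arbitrary design with $n$ instances and $d$ covariates, and perturb its entries independently. Let a competing rule preprocess the design without limit and solve any semidefinite relaxation of size $n^{o(\log n)}$ at each node. For sparse fits with interactions up to logarithmic order or beyond, if that rule visits $V$ nodes, then the anti-monotonicity rule visits at most $V^{1+o(1)}$. For covariates of mean $p$ and unrestricted order, the optimal number of nodes at penalty $\lambda$ is $d^{(1+o(1))\log_{1/p}(n/\lambda)}$. We also study relaxations of unlimited size, with $\lambda$ at the noise level. At a fixed order $r$, their total size must be $d^{r-o(1)}$. At unrestricted order on sparse random binary data, linear and second-order cone programs cannot improve the exponent, while very large semidefinite programs can halve it.

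## 1 Introduction

Safe screening [1] accelerates the LASSO by proving in advance that certain coefficients vanish. In a model containing all products of up to $r$ covariates, the features are too numerous to be screened individually. Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi [2] addressed this with *safe feature pruning (SFP)*. They arrange the products in a tree and test a condition that removes an entire subtree.

Their test uses a single fact about the subtree. Since the covariates lie in $[0,1]$, each descendant of a feature lies coordinatewise between zero and that feature. All other information about the descendants is ignored, and the loss can be enormous. On a pure-noise response with $\lambda$ slightly above the noise level, an ideal rule would stop at the root, whereas this test visits $d^{\Theta(\log n)}$ nodes.

The basic question is therefore how much of this search a better rule could avoid. One could use the dependence among the covariates, eigenvalue bounds, or a sum-of-squares hierarchy. Worst-case hardness would not answer the question, because such rules might still help on most data sets.

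In this paper we answer it for convex relaxations, on every design that has been slightly perturbed.

- At every node with a sufficiently large subtree and sufficient mass, the bound behind SFP is within a factor $n^{\epsilon}$ of every polynomial-size semidefinite bound (Theorem 1).
- The size of its search tree has the optimal exponent, including the leading constant, instance by instance (Theorem 2).
- At low orders, such as the order $r=3$ used in [2], no regrouping of the features and no choice of relaxations improves the exponent of enumeration (Theorem 3).

Theorem 4 shows what changes at high orders when the relaxations may be arbitrarily large.

## 2 Pruning rules for high-order interaction models

### 2.1 Problem setup

Let $Z=(z_{ij})\in[0,1]^{n\times d}$ have columns $z_1,\dots,z_d$. For $S\subseteq[d]$, let $x_S=\prod_{j\in S}z_j$, where the product is coordinatewise. The matrix $X$ has the columns $x_S$ with $1\le|S|\le r$. The LASSO minimizes
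$$\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$
If $\theta=y-X\beta$ is the optimal residual, then $|x_S^\top\theta|\le\lambda$ for all $S$, and strict inequality implies $\beta_S=0$.

We work in a smoothed model, in the sense of [3].

**Design.** The entries of $Z$ are independent and have variance at least a fixed $\delta>0$. Their laws are otherwise arbitrary. For example, start from any binary matrix, however correlated its columns, and flip each entry with probability $0.001$.

**Response.** We have $y=f+g$, where $f$ is any function of $Z$ and $g\sim N(0,I_n)$ is independent of $Z$.

We let $n\to\infty$ with $n^c\le d\le n^{1/c}$ and $n^c\le\lambda\le n^{1-c}$ for a fixed $c>0$. The *noise level* is $\lambda=n^{1/2+o(1)}$. "With high probability" (w.h.p.) means with probability tending to one. The letter $C$ denotes absolute constants. Constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $c$ and $\delta$.

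Fix a sequence $L$ with $\log^2n\le L=n^{o(1)}$. For $s\ge1$, let $\Theta_s$ be the set of residuals $\theta=y-X\beta$ such that $\|\theta\|_\infty\le L$ and $\beta$ is supported on at most $s$ features, each of order at most $L$. Our results hold uniformly over $\Theta_s$. For a LASSO solution with $\|\theta\|_\infty\le L$, the order condition holds automatically w.h.p. (Lemma 7).

### 2.2 Preliminaries and basic idea

**Tree structure.** Each node $T\subseteq[d]$ has a set $W_T$ of available covariates. The root is $\emptyset$, with $W_\emptyset=[d]$. If $|T|<r$, the elements of $W_T$ are put in some order $j_1,j_2,\dots$, and $T$ has the children $T\cup\{j_q\}$ with available sets $\{j_{q+1},\dots\}$. The subtree of $T$ consists of all $S$ with $T\subseteq S\subseteq T\cup W_T$ and $|S|\le r$. The tree of [2] uses the natural order.

Every $S$ in this subtree satisfies $0\le x_S\le x_T$. Hence $|x_S^\top\theta|$ is at most
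$$\mathrm{Box}_T(\theta)=\max\Big\{\sum_{\theta_i>0}\theta_ix_{T,i},\ -\sum_{\theta_i<0}\theta_ix_{T,i}\Big\}\le\|\theta\|_\infty\|x_T\|_1. \tag{1}$$
The *box rule* prunes $T$ when $\mathrm{Box}_T(\theta)<\lambda$. SFP combines (1) with an allowance for uncertainty about $\theta$, which we discuss in §3.

**Relaxations.** A *relaxation of size $N$* is a symmetric set $K\subseteq[-1,1]^n$ that is a linear image of an affine section of the cone of $N\times N$ positive semidefinite matrices. It gives the bound
$$U_K(\theta)=\sup_{v\in K}v^\top\theta\ \ge\ |x_S^\top\theta|\qquad\text{whenever }x_S\in K.$$
Symmetry and containment in the cube can be imposed on any such image. This only improves the bound and raises the size to at most $2N+2n$.

We call $K$ *second-order* if the matrices are block diagonal with blocks of order at most two. This covers linear and second-order cone programs. The bound (1) comes from a linear program of size $O(n)$.

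**Pruning rules.** A *pruning rule of size $N$* sees $Z$, $f$ and $\lambda$, and may use randomness and unlimited computation. It chooses a tree. At each node it lists at most $e^s$ relaxations of size at most $N$, each containing all features of the subtree. After seeing the response, it may use the best relaxation in the list.

Some limit on response dependence is necessary. Otherwise the slab $\{v:|v^\top\theta|\le\max_S|x_S^\top\theta|\}$, which encodes the answer, would count as a cheap bound.

**Basic idea.** Put $\phi_j=z_j-\mathbb Ez_j$ and draw $k$ covariates from $W_T$. Suppose the noise were slightly tilted towards $\phi_{j_1}\cdots\phi_{j_k}$. The corresponding descendant of $T$ would then have a correlation close to $\|x_T\|_1$ on a logarithmic scale. For a large constant $k$, however, the low-order moments of this random tilt are very small. We show that a small relaxation must then give nearly as large a value on untilted noise. The vectors $\phi_j$ come from the perturbation alone, so the underlying design plays no role.

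### 2.3 Related works

The bound (1) comes from boosting over patterns [4, 5]. Its use for safe screening was developed in [2, 6], and a stronger working-set method for pairwise interactions was given in [7]. These papers establish correctness and report running times. We know of no published unconditional lower bound for general convex pruning rules. The link between conjunctions and parities that underlies our tilt is familiar from agnostic learning [8].

Our tools come from the theory of extended formulations [9]. Lee, Raghavendra and Steurer [10] used quantum entropy to replace semidefinite factorizations by low-degree squares. Kothari and Lin [11], working with noise-smoothed functions, recently obtained exponential lower bounds for constraint satisfaction. Lower bounds for linear programs on random inputs appear in [12, 13], and a width bound for polyhedral lifts appears in [14]. The truncated tilt we use is pseudo-calibration [15].

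Appendix A follows this line of work, and we claim no priority for its general principle. The contributions here are the comparison with the box rule on every smoothed design and the exact exponents. The counting step in Theorem 4(a) resembles the use of restricted isometry in [16].

## 3 Optimality of safe feature pruning

Let $\mathrm{vis}(\mathcal R,\theta)$ be the number of nodes visited by the following search, started at the root.

> **Algorithm 1** (search with a rule $\mathcal R$ at a node $T$)
> 1. If some relaxation $K$ listed at $T$ has $U_K(\theta)<\lambda$, discard the subtree of $T$.
> 2. Otherwise, visit every child of $T$.

The first theorem says that, outside small subtrees, an efficient rule can prune only rare features.

**Theorem 1 (optimality at each node).** *Let $s\le\lambda$, and let $\mathcal R$ be a pruning rule of size $N=n^{o(\log n)}$. Fix $\epsilon\in(0,1)$ and put $k=C\epsilon^{-2}(1+\log N/\log n)$. W.h.p., for every node $T$ with*
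$$|T|\le r-k,\qquad |W_T|\ge n^\epsilon,\qquad \|x_T\|_1\ge n^\epsilon\lambda, \tag{2}$$
*every relaxation $K$ listed at $T$, and every $\theta\in\Theta_s$,*
$$U_K(\theta)\ \ge\ n^{-\epsilon/2}\|x_T\|_1\ \ge\ n^{-\epsilon}\,\mathrm{Box}_T(\theta).$$
*In particular, $\mathcal R$ does not prune $T$.*

For rules of polynomial size, $k$ is a constant. By comparison, when $\theta=g$, the true maximum over such a subtree is only $O(\|x_T\|_1^{1/2}\log n)$ w.h.p.

**Theorem 2 (instance optimality).** *Let $s$ and $\mathcal R$ be as in Theorem 1, and let $r\ge c\log n$. Run the box rule on the tree chosen by $\mathcal R$. W.h.p., for all $\theta\in\Theta_s$,*
$$\mathrm{vis}(\mathcal R,\theta)\ge d^{\Omega(\log n)}\qquad\text{and}\qquad \mathrm{vis}(\mathrm{Box},\theta)\le\mathrm{vis}(\mathcal R,\theta)^{1+o(1)}.$$
*If all entries of $Z$ have mean $p$, then with $\kappa=\min\{r,\log_{1/p}(n/\lambda)\}$,*
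$$\mathrm{vis}(\mathrm{Box},\theta)\le d^{(1+o(1))\kappa},\qquad \mathrm{vis}(\mathcal R,\theta)\ge d^{(1-o(1))\kappa}.$$

The experiments in [2] found that pruning becomes less effective as the covariates become denser. The formula for $\kappa$ shows that this dependence is shared by all efficient convex rules.

In safe screening, $\theta$ is known only to lie in a region such as a ball with centre $\theta_0$ and radius $R$. The ball version of the SFP statistic is $\mathrm{Box}_T(\theta_0)+R\|x_T\|_2$, which corresponds to $\max\{P_1,M_1\}$ in [2].

Theorem 1 carries over to this statistic. Suppose a rule prunes $T\ne\emptyset$ by bounding $U_K$ on the same ball. Then $U_K(\theta)<\lambda$, and $R\|x_T\|_2\le\lambda$ because $\pm x_T\in K$. Under the first two conditions in (2), the SFP statistic is therefore at most
$$\mathrm{Box}_T(\theta)+2R\|x_T\|_2\le(Ln^\epsilon+2)\lambda .$$

We next remove both the tree and the size limit. A *library* is any collection of at most $e^s$ relaxations, chosen without seeing $g$. A *certificate* for $\theta$ is a subcollection whose union contains every feature and whose members all satisfy $U_K(\theta)\le\lambda$. Its *cost* is the sum of their sizes. Checking one feature directly uses the segment $[-x_S,x_S]$, which has size two.

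**Theorem 3 (low orders).** *Let $\lambda\le n^{1/2+o(1)}$ and $s=n^{o(1)}$, and let $1\le k\le r$ with $k=o(\log n)$. For any library, w.h.p., every certificate for every $\theta\in\Theta_s$ costs at least $d^{(1-o(1))k}$.*

For $r=3$, the cost is thus $d^{3-o(1)}$. Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

## 4 Large relaxations on synthetic data

The synthetic experiments of [2] use random binary covariates of density between $0.05$ and $0.2$, with $f=0$. For such data we can ask whether a few very large programs outperform many small ones.

**Theorem 4.** *Let the entries of $Z$ be independent Bernoulli$(p)$ variables with fixed $p\le1/2$. Let $r=d$, $\lambda=n^{1/2+o(1)}$, $s=n^{o(1)}$ and $\kappa=\frac12\log_{1/p}n$.*

*(a) For any library of second-order relaxations, w.h.p., every certificate for every $\theta\in\Theta_s$ costs at least $d^{(1-o(1))\kappa}$.*

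*(b) If $f=0$ and $\lambda\ge\sqrt n\log^2n$, there are $O(\log n)$ relaxations, chosen without seeing $y$, that w.h.p. form a certificate for $\theta=y$ of cost at most $d^{(1/2+o(1))\kappa}$.*

By Theorem 2, the box rule certifies an optimal residual in $\Theta_s$ at cost $d^{(1+o(1))\kappa}$. Part (a) says that no linear or second-order cone formulation improves this exponent, however it groups the features.

Part (b) shows that the same claim is false for semidefinite programs of unrestricted size. It concerns size only, and we do not claim that these programs can be built and solved faster than the tree search. The proof is in Appendix C.

## 5 Conclusion

On every smoothed design, the elementary bound behind SFP attains the best search exponent available to efficient convex relaxations.

The results are asymptotic, so they leave room for large practical gains such as those in [7]. They do not cover non-convex certificates, or relaxations that depend on the response beyond the choice from a list. The exact exponent for semidefinite certificates of unrestricted size and order remains open.

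## Appendix A. The width of a relaxation

Let $\xi$ be uniform on $\{\pm1\}^n$, and define the *width* $w(K)=\mathbb E\,U_K(\xi)$. Write $u_I=\prod_{i\in I}u_i$ and $\hat F(I)=\mathbb E[F(\xi)\xi_I]$.

The noise operator $H_t$ multiplies $\hat F(I)$ by $e^{-t|I|}$. Equivalently, $H_tF(\xi)=\mathbb E[F(\xi')\mid\xi]$, where $\xi'$ is obtained by flipping each sign independently with probability $(1-e^{-t})/2$. Unmarked matrix norms are Frobenius norms.

**Lemma 5.** *Let $B$ map $\{\pm1\}^n$ to $N\times N$ positive semidefinite matrices, with $\operatorname{tr}B\le\Lambda$ and $\Lambda\ge\max\{N,2\}$. For every integer $\ell\ge C\log^2\Lambda$,*
$$H_1B=\sum_jH_{t_j}\big[(H_{1/\ell}V_j)^2\big]+R .$$
*Here the sum has at most $\ell$ terms, $t_j\ge0$, and each $V_j$ is symmetric with $\mathbb EV_j^2\preceq\mathbb EB$. The remainder satisfies $R\succeq0$ and $\mathbb E\operatorname{tr}R\le\Lambda^{-2}$.*

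*Proof.* Put $H=H_{1/\ell}$ and $\mathrm{Ent}(F)=\mathbb E\operatorname{tr}(F\log F)$. For $P,Q\succeq0$ with $\operatorname{range}P\subseteq\operatorname{range}Q$,
$$\|P^{1/2}-Q^{1/2}\|^2\le\operatorname{tr}(P\log P-P\log Q-P+Q).$$
This follows by expanding in the two eigenbases and using $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$.

For $F\succeq0$, the matrix $\Gamma(F)=HF-(HF^{1/2})^2$ is the conditional variance of $F^{1/2}(\xi')$, so $\Gamma(F)\succeq0$. Since the conditional mean minimizes squared error,
$$\mathbb E\operatorname{tr}\Gamma(F)\le\mathbb E\|F^{1/2}(\xi')-(HF)^{1/2}(\xi)\|^2\le\mathrm{Ent}(F)-\mathrm{Ent}(HF).$$

Suppose $\operatorname{tr}F\le\Lambda$ and $\tau=\mathbb E\operatorname{tr}F\ge\Lambda^{-2}$. The trace bound and Jensen's inequality give, for every $i$,
$$-3\tau\log\Lambda\le\tau\log(\tau/N)\le\mathrm{Ent}(H^iF)\le\tau\log\Lambda .$$
Hence some $i<\lceil8\log\Lambda\rceil$ satisfies $\mathrm{Ent}(H^iF)-\mathrm{Ent}(H^{i+1}F)\le\tau/2$. With $V=(H^iF)^{1/2}$ and $F'=\Gamma(H^iF)$, we get
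$$H^{i+1}F=(HV)^2+F',\qquad \mathbb E\operatorname{tr}F'\le\tau/2 .$$
Moreover, $\operatorname{tr}F'\le\Lambda$ and $\mathbb EF'\preceq\mathbb EV^2=\mathbb EF$.

Start from $F=B$ and repeat this step on the remainder, applying the same powers of $H$ to the squares already obtained. After at most $\lceil3\log_2\Lambda\rceil$ rounds, the remainder has mean trace at most $\Lambda^{-2}$. At most $\ell$ applications of $H$ have been used. Apply the remaining ones to the whole identity. ∎

**Proposition 6.** *Let $K$ be a relaxation of size $N$, let $A\ge1$ be an integer, and put $\ell=\lceil C(A\log n+\log N)^2\rceil$. Let $(x,u)$ be a finitely supported random pair with $x\in K$ and $\|u\|_\infty\le\gamma\le1$. Define*
$$\mu_b=\big\|(\mathbb E\,u_Iu_{I'})_{|I|=|I'|=b}\big\|_{\rm op},\qquad \sigma_b^2=\ell^b\min\{N\mu_b,(n\gamma^2)^b\}.$$
*Then*
$$\mathbb E\,x^\top u\le C\,w(K)\Big(\sum_{b=0}^A\sqrt{\mu_b}+\ell\sum_{(a,b,b')\in\mathcal T}(\ell\gamma^2)^a\sigma_b\sigma_{b'}\Big), \tag{3}$$
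*where $\mathcal T$ is the set of nonnegative integer triples with $b,b'\le A$ and $2a+b+b'>A$.*

*Proof.* Write $h=U_K$ and $w=w(K)$. We may assume $w>0$.

*Step 1: factorization.* We use the standard factorization of [9]. Restrict the program defining $K$ to the range of a feasible matrix of maximal rank. It is then strictly feasible, and duality gives matrices $P_x,B(\xi)\succeq0$ of order at most $N$ with
$$h(\xi)-x^\top\xi=\operatorname{tr}(P_xB(\xi))\qquad(x\in K). \tag{4}$$
Restricting to the range of $\mathbb EB$ and conjugating, we may assume $\mathbb EB=I$. Averaging (4) then gives $\operatorname{tr}P_x=w$. If the program is block diagonal, the factors can be taken block diagonal too.

Put $\Lambda=Nn^{4A}$ and $B_0=B\,\mathbf 1\{\operatorname{tr}B\le\Lambda\}$. The discarded event has probability at most $n^{-4A}$. The left side of (4) lies in $[0,2h]$, and $\|h\|_{L^4}\le Cw$ by the Kahane–Khintchine inequality [17]. Therefore
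$$\|\operatorname{tr}(P_x(B-B_0))\|_{L^2}\le Cwn^{-A}. \tag{5}$$
Apply Lemma 5 to $B_0$. Since $\operatorname{tr}R\le\Lambda$, we also have $\|\operatorname{tr}(P_xR)\|_{L^2}\le w\Lambda^{-1/2}\le wn^{-A}$.

*Step 2: the truncated tilt.* Define $\mathcal L_uF=\sum_{|I|\le A}u_I\hat F(I)$. Then $|\mathcal L_uF|\le n^A\|F\|_{L^2}$ and $\mathcal L_uH_t=\mathcal L_{e^{-t}u}$. Applying $\mathcal L_uH_1$ to (4) gives
$$e^{-1}x^\top u\le\mathcal L_{u/e}h-\sum_j\mathcal L_{e^{-t_j}u}\big\|P_x^{1/2}H_{1/\ell}V_j\big\|^2+Cw .$$
The first term has mean at most $\|h\|_{L^2}\sum_{b\le A}\sqrt{\mu_b}$, and $\mu_0=1$. It remains to bound the contribution of each square.

*Step 3: squares are almost nonnegative.* Fix $j$, and put $V=V_j$, $v=e^{-t_j}u$ and $F=P_x^{1/2}H_{1/\ell}V$. For $J\subseteq[n]$, let
$$F_{J,b}=\sum_{|I|=b,\ I\cap J=\emptyset}v_I\hat F(I\cup J).$$
For $|t|\le1$, compute the mean of $\|F\|^2$ when the signs are independent with means $tv_i$. Expanding $\xi_i=tv_i+(\xi_i-tv_i)$ gives
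$$\sum_It^{|I|}v_I\,\widehat{\|F\|^2}(I)=\sum_J\prod_{i\in J}(1-t^2v_i^2)\,\Big\|\sum_bt^bF_{J,b}\Big\|^2 .$$

The value $\mathcal L_v\|F\|^2$ is the sum of the coefficients of $t^0,\dots,t^A$. Restricting the inner sums to $b\le A$ leaves these coefficients unchanged, and the resulting polynomial is nonnegative at $t=1$. The coefficient of $t^{2a}$ in the product has absolute value at most $\binom{|J|}a\gamma^{2a}\le(\ell\gamma^2)^ae^{|J|/\ell}$. Thus
$$-\mathcal L_v\|F\|^2\le\sum_{(a,b,b')\in\mathcal T}(\ell\gamma^2)^a\sum_Je^{|J|/\ell}\|F_{J,b}\|\,\|F_{J,b'}\| .$$
By Cauchy–Schwarz, (3) follows once we show
$$\mathbb E\sum_Je^{|J|/\ell}\|F_{J,b}\|^2\le w\sigma_b^2. \tag{6}$$

Using $\|P_x\|_{\rm op}\le w$ in the first line and Cauchy–Schwarz in the second,
$$\mathbb E\|F_{J,b}\|^2\le w\mu_b\sum_Ie^{-2|I\cup J|/\ell}\|\hat V(I\cup J)\|^2,$$
$$\|F_{J,b}\|^2\le(n\gamma^2)^b\sum_Ie^{-2|I\cup J|/\ell}\|P_x^{1/2}\hat V(I\cup J)\|^2 .$$
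A set of size $q$ arises as $I\cup J$ in $\binom qb\le\ell^be^{q/\ell}$ ways. Since $\mathbb EV^2\preceq I$, Parseval's identity gives $\sum_I\|\hat V(I)\|^2\le N$ and $\sum_I\|P_x^{1/2}\hat V(I)\|^2\le w$. The two lines therefore give the two bounds in the definition of $\sigma_b$, which proves (6). ∎

## Appendix B. Proofs of Theorems 1 and 2

Put $\bar k=\lceil\delta^{-1}\log n\rceil$ and $\phi_{ij}=z_{ij}-\mathbb Ez_{ij}$. The variance assumption gives $\mathbb E[z_{ij}\phi_{ij}]\ge\delta$ and $\mathbb Ez_{ij}\in[\delta,1-\delta]$.

**Lemma 7.** *W.h.p., for all $T\subseteq S$ with $|S|\le\bar k$, the conditional mean $M=\mathbb E[\|x_S\|_1\mid x_T]$ satisfies*
$$M/2-\log^3n\le\|x_S\|_1\le2M+\log^3n .$$
*In particular, $\|x_S\|_1\le2+\log^3n$ whenever $|S|\ge\bar k$.*

*Proof.* By Chernoff's bound, each pair fails with probability $e^{-\Omega(\log^3n)}$, and there are $e^{O(\log^2n)}$ pairs. For the last claim, use $n(1-\delta)^{\bar k}\le1$ and monotonicity. ∎

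**Lemma 8.** *Let $\mathcal K$ be a family of $e^{O(sL\log n)}$ relaxations chosen independently of $g$. Suppose each $K\in\mathcal K$ satisfies $w(K)^2\ge sL^2\varrho_K^2$, where $\varrho_K=\sup_{v\in K}\|v\|_2$. Then w.h.p. $U_K(\theta)\ge w(K)/2-1$ for all $K\in\mathcal K$ and $\theta\in\Theta_s$.*

*Proof.* Condition on $Z$ and $\mathcal K$. For a fixed shift $v$, symmetry and convexity give
$$\mathbb EU_K(g+v)\ge\mathbb EU_K(g)\ge\sqrt{2/\pi}\,w(K).$$
The function $U_K$ is $\varrho_K$-Lipschitz. By Gaussian concentration [17], $U_K(g+v)<w(K)/2$ has probability at most $e^{-sL^2/25}$.

W.h.p., every $\theta\in\Theta_s$ has $\|\theta-g\|_2\le n$. The vector $\theta-g=f-X\beta$ lies in one of at most $(d+1)^{sL}$ fixed affine spaces of dimension at most $s$. These vectors thus have a net of mesh $n^{-1/2}$ and size $e^{O(sL\log n)}$ that does not depend on $g$. Take a union bound over the net and $\mathcal K$, and use $\varrho_K\le\sqrt n$. ∎

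*Proof of Theorem 1.* Put
$$\gamma=n^{-\epsilon/10},\quad N'=N+2n,\quad A=\Big\lceil\frac{4\log N'}{\log(1/\gamma)}\Big\rceil,\quad k'=\lceil10A/\epsilon\rceil,\quad m=\lceil\gamma^{-3}\rceil .$$
Then $k'\le k=o(\log n)$ and $\gamma^{k'}\le n^{-A}$.

*Step 1: every set of $m$ covariates is good outside a few rows.* For $W\subseteq[d]$ with $|W|=m$, consider the tests
$$\frac1m\sum_{j\in W}z_{ij}\phi_{ij}\ge\frac\delta2,\qquad \Big|\frac1m\sum_{j\in W}\prod_{i\in I}\phi_{ij}\prod_{i\in I'}\phi_{ij}\Big|\le\gamma .$$
There is one test of the first kind for each row $i$. There is one of the second kind for each pair of distinct row sets $I,I'$ of size at most $A$. This gives $e^{O(A\log n)}$ tests, each involving at most $2A$ rows.

By Hoeffding's inequality, a test fails with probability at most $2e^{-m\gamma^2/2}$. Tests on disjoint rows are independent, and $m\gamma^2\gg A\log n$. So the probability that some $W$ fails $t=\lceil8\gamma^{-2}\log d\rceil$ tests on disjoint rows is at most $d^me^{-tm\gamma^2/4}\le d^{-m}$.

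Assume this does not happen. Let $E_W$ consist of the rows in a maximal disjoint family of failed tests for $W$. Then $|E_W|\le2At\le\gamma^{-3}$, and $W$ passes every test that avoids $E_W$.

*Step 2: the width is large.* Let $T$ satisfy (2), and let $K$ be listed at $T$. The set $K'=K\cap[-x_T,x_T]$ is a relaxation of size at most $N'$ that contains the subtree.

Choose disjoint sets $W_1,\dots,W_{k'}\subseteq W_T$ of size $m$, and put $E=\bigcup_qE_{W_q}$. Then $|E|\le\|x_T\|_1/2$. Draw $j_q\in W_q$ uniformly and independently, and set
$$x=x_{T\cup\{j_1,\dots,j_{k'}\}},\qquad u_i=\gamma\,\mathbf 1\{i\notin E\}\prod_q\phi_{ij_q}.$$
Expectations over this draw factor over $q$. The tests of the first kind give
$$\mathbb E\,x^\top u\ge\tfrac12\gamma(\delta/2)^{k'}\|x_T\|_1 .$$
For $b\le A$, the matrix defining $\mu_b$ has diagonal entries at most $\gamma^{2b}$. By the tests of the second kind, its other entries have absolute value at most $\gamma^{2b}n^{-A}$. Hence $\mu_b\le2\gamma^{2b}$.

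Apply Proposition 6 to $K'$. The first sum in (3) is at most $3$. Since $\ell$ is polylogarithmic, $\ell\gamma^2\le\gamma/64$ for large $n$. At most $4^q$ triples have $2a+b+b'=q$, so the second term is at most
$$2\ell N'\sum_{q>A}4^q(\gamma/64)^{q/2}\le2\ell N'\gamma^{A/2}\le2\ell/N'\le1 .$$
As $(\delta/2)^{k'}=n^{-o(1)}$, we conclude that $w(K')\ge\gamma^2\|x_T\|_1$.

*Step 3: from width to residuals.* We have $\varrho_{K'}^2\le\|x_T\|_1$, so $w(K')^2/\varrho_{K'}^2\ge\gamma^4n^\epsilon\lambda\ge sL^2$. By Lemma 7, nodes satisfying (2) have depth less than $\bar k$. There are therefore at most $(d+1)^{\bar k}e^s$ sets $K'$. Lemma 8 gives, simultaneously for all of them,
$$U_K(\theta)\ge U_{K'}(\theta)\ge\tfrac12\gamma^2\|x_T\|_1-1\ge n^{-\epsilon/2}\|x_T\|_1>\lambda .$$
The comparison with $\mathrm{Box}_T$ follows from (1). ∎

*Proof of Theorem 2.* Fix $\epsilon<c/3$, and assume the conclusions of Theorem 1 and Lemma 7.

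*Lower bounds.* Let $p\in[\delta,1-\delta]$ be a lower bound on the means of the entries, and put
$$t=\big\lfloor\min\{r-k,\ \log_{1/p}(n^{1-2\epsilon}/\lambda)\}\big\rfloor=\Theta(\log n).$$
By Lemma 7, every node of depth at most $t$ has $\|x_T\|_1\ge n^\epsilon\lambda$. Descend $t$ steps from the root, always taking one of the first $\lfloor d/(2t)\rfloor$ children. At least $d/2$ covariates remain available, so every node on the way satisfies (2). Hence
$$\mathrm{vis}(\mathcal R,\theta)\ge\lfloor d/(2t)\rfloor^t=d^{(1-o(1))t}.$$
Taking $p=\delta$ gives the general lower bound. Taking $p$ to be the common mean and letting $\epsilon\to0$ gives the sharp one.

*Upper bound for a common mean.* By (1) and Lemma 7, the box rule prunes every node of depth $\lceil\log_{1/p}(4Ln/\lambda)\rceil$. It thus visits at most $d^{(1+o(1))\kappa}$ nodes.

*Comparison.* The box rule never goes below depth $\bar k$. A node that it visits and $\mathcal R$ does not lies under a node $T$ that $\mathcal R$ visits and prunes. Such a $T$ violates one of the conditions in (2).

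- If $|T|>r-k$, its subtree has at most $(d+1)^k$ nodes.
- If $|W_T|<n^\epsilon$, the box rule visits at most $(n^\epsilon+1)^{\bar k}$ nodes of the subtree.
- If $\|x_T\|_1<n^\epsilon\lambda$, put $q=\lceil2\epsilon\delta^{-1}\log n\rceil$. A visited node $S$ lying $q$ levels below $T$ has $L\|x_S\|_1\le L(2n^{-\epsilon}\lambda+\log^3n)<\lambda$. So the box rule visits at most $(d+1)^q$ nodes of the subtree.

It follows that $\mathrm{vis}(\mathrm{Box},\theta)\le d^{O(\epsilon\log n)}\,\mathrm{vis}(\mathcal R,\theta)$. Combine this with the general lower bound and let $\epsilon\to0$. ∎

## Appendix C. Proofs of Theorems 3 and 4

For both lower bounds, put $\lambda'=4\lambda+\sqrt{ns}\,L=n^{1/2+o(1)}$. Apply Lemma 8 to the library members of width greater than $\lambda'$. W.h.p., none of them occurs in a certificate. It therefore suffices to bound the number of features in a relaxation of size $N$ and width $w\le\lambda'$.

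*Proof of Theorem 3.* We may assume $N\le d^k$. Put $\psi_S=\prod_{j\in S}\phi_j$. By Hoeffding's inequality, w.h.p. all distinct $S,S'$ of order $k$ satisfy
$$x_S^\top\psi_S\ge n\delta^k/2,\qquad|\psi_S^\top\psi_{S'}|\le n^{2/3}.$$

Suppose $K$ contains $x_S$ for $M\ge1$ sets $S$ of order $k$. Draw one of these sets uniformly, and apply Proposition 6 with
$$x=x_S,\quad u=\gamma\psi_S,\quad\gamma=\frac{\lambda'\log n}{n\delta^k},\quad a_0=\Big\lceil\frac{3k\log d}{\log n}\Big\rceil,\quad A=4a_0 .$$
Then $\mathbb E\,x^\top u\ge\frac12\lambda'\log n$ and $n^{-a_0/3}\le1/M$. The number $\rho=\ell n\gamma^2$ satisfies $1\le\rho=n^{o(1)}$.

The matrix defining $\mu_b$ is a principal submatrix of $\mathbb E[u^{\otimes b}(u^{\otimes b})^\top]$. The norm of the latter is $1/M$ times that of the Gram matrix of the $M$ tensors. Bounding row sums gives
$$\mu_b\le(n\gamma^2)^b\,(M^{-1}+n^{-b/3}).$$
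So the first sum in (3) is at most $2+(A+1)\rho^{A/2}M^{-1/2}$.

Every triple in $\mathcal T$ has an entry larger than $a_0$. We always have $\sigma_b\le\rho^{A/2}$, and $\sigma_b\le\rho^{A/2}\sqrt{2N/M}$ when $b>a_0$. Since $\ell\gamma^2\le n^{-1/3}$, we also have $\sum_a(\ell\gamma^2)^a\le2$ and $\sum_{a>a_0}(\ell\gamma^2)^a\le2/M$. Thus (3) gives
$$\log n\le C\big(1+\ell A^2\rho^A\sqrt{N/M}\big).$$
As $A=O(k)$, this forces $M\le N\ell^2A^4\rho^{2A}=Nd^{o(k)}$. A certificate must cover all $\binom dk=d^{(1-o(1))k}$ sets of order $k$, so summing over its members proves the theorem. ∎

*Proof of Theorem 4(a).* We may assume $N\le d^\kappa$. Fix $\epsilon\in(0,1)$ and put $k=\lfloor(1-\epsilon)\kappa\rfloor$. For $|S|=k$, now let
$$\psi_S=\prod_{j\in S}\frac{z_j-p}{1-p}.$$
Since $p\le1/2$, we have $\|\psi_S\|_\infty\le1$. Lemma 7 gives $x_S^\top\psi_S=\|x_S\|_1\ge n^{(1+\epsilon)/2}/3$.

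Use the block-diagonal factorization (4), truncated as in (5) with $A=1$. The function $h$ is even, so taking degree-one Fourier coefficients gives
$$\Big\|x+\sum_{\alpha,\alpha'}(P_x)_{\alpha\alpha'}v_{\alpha\alpha'}\Big\|_2\le\frac{Cw}n,\qquad v_{\alpha\alpha'}=\mathbb E\big[\xi\,(B_0)_{\alpha\alpha'}\big].$$
The sum runs over at most $2N$ positions inside the blocks, and $\sum|(P_x)_{\alpha\alpha'}|\le2w$.

Each $|(B_0)_{\alpha\alpha'}|$ is at most $\Lambda$ and has mean at most one. For a unit vector $v$, splitting according to whether $|v^\top\xi|\le\tau$ gives
$$|v^\top v_{\alpha\alpha'}|\le\tau+2\Lambda\sqrt n\,e^{-\tau^2/2}.$$
Since $\log\Lambda=O(\log^2n)$, it follows that $\|v_{\alpha\alpha'}\|_2=O(\log n)$. Normalizing, we obtain at most $2N$ unit vectors with the following property: for each $x_S\in K$ of order $k$, one of them satisfies $|v^\top\psi_S|\ge n^{\epsilon/3}$.

We now use the restricted isometry theorem for bounded orthonormal systems [18, Theorem 12.31]. Suppose $D$ orthonormal functions bounded by $Q$ are evaluated at $n\ge CQ^2t\log^4D$ independent points. Then, with probability at least $1-D^{-\log^3D}$, every $t$ columns form a matrix of squared operator norm at most $2n$.

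With $q=p/(1-p)$, the functions $q^{-k/2}\psi_S$ are orthonormal and bounded by $q^{-k/2}$. Take $t=\lfloor nq^k/\log^9n\rfloor$, and note that $nq^k\ge\sqrt n$. W.h.p., any $t$ of the $\psi_S$ and any unit vector $v$ satisfy
$$\sum(v^\top\psi_S)^2\le2nq^k<tn^{2\epsilon/3}.$$
Each of our unit vectors therefore serves fewer than $t\le n$ sets. So $K$ contains at most $2nN$ features of order $k$, and a certificate costs at least $\binom dk/(2n)$. Let $\epsilon\to0$. ∎

*Proof of Theorem 4(b).* By Lemma 7, features of order at least $\kappa$ lie in $\{v\in[-1,1]^n:\|v\|_1\le3\sqrt n\}$. This relaxation has size $O(n)$, and its bound is at most $3\sqrt n\|y\|_\infty\le\lambda$ w.h.p.

For each order $k<\kappa$, Lemma 7 and a Gaussian union bound give
$$\tau_k=\max_{|S|=k}|x_S^\top y|=O\big(\sqrt{np^k}\log n\big).$$
Put $a=\lceil\frac14\log_{1/p}d\rceil$. Assign the sets $S$ of order $k$ to distinct cells of a square matrix of order $\lceil d^{k/2}\rceil$. Let $E_S$ have an independent random sign in that cell and zeros elsewhere, and define
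$$M(\theta)=\sum_{|S|=k}(x_S^\top\theta)^{2a}E_S .$$
Let $K_k$ be the set of $v\in[-1,1]^n$ for which some matrix $Q$ of nuclear norm at most one makes
$$1-v^\top\theta+\langle Q,M(\theta)\rangle \tag{7}$$
a sum of squares of polynomials in $\theta$.

The set $K_k$ is symmetric because $M$ is even. Its size is at most
$$\binom{n+a}a+O(d^{k/2}+n)\le d^{(1/2+o(1))\kappa}.$$
It contains $\pm x_S$: take $Q=E_S$, and note that the nonnegative univariate polynomials $1\mp t+t^{2a}$ are sums of squares.

Given $Z$ and $y$, the entries of $M(y)$ are independent, centred and bounded by $\tau_k^{2a}$. The standard norm bound for such matrices [19, Theorem 4.4.5] gives $\|M(y)\|_{\rm op}\le\Delta_k:=Cd^{k/4}\tau_k^{2a}$ for all $k$, w.h.p. Evaluating (7) at $\theta=y/\Delta_k^{1/(2a)}$ yields
$$U_{K_k}(y)\le2\Delta_k^{1/(2a)}\le Cp^{-k/2}\tau_k=O(\sqrt n\log n)\le\lambda .$$
These relaxations form the required certificate. ∎
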